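# Reconstruction of Depth-3 and Depth-4 Multilinear Circuits with Unbounded Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized worst-case reconstruction algorithm for multilinear depth-3 circuits of *arbitrary* top fan-in $k$, and more generally for multilinear depth-4 circuits of arbitrary top fan-in and constant bottom fan-in. From blackbox access to such a polynomial in $n$ variables, over any field, it finds an equivalent arithmetic circuit in time $n^{O(\log\log k)}\,k^{O((\log\log k)^2)}$. For $k\le 2^{(\log n)^{1-\varepsilon}}$ it can be run in polynomial time. Even at depth 3, earlier polynomial-time algorithms needed $k$ to be constant or to grow extremely slowly.

The algorithm never isolates a multiplication gate. It finds a system of differential equations satisfied by the hidden polynomial and integrates that system. The equations are higher-order analogues of the identity $\Delta_{xy}(f)=0$ used by Gupta, Kayal and Lokam (STOC 2012) for top fan-in 2. The only property of the circuit that we use is a rank bound, so the result extends to the border of the class. We also show that, under this rank bound alone, a cost of $k^{\Omega(\log\log k)}$ is unavoidable.

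## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial $f\in\mathbb F[x_1,\dots,x_n]$ at points of our choice. We are promised that $f$ has a small circuit of some restricted type, and we must write down a circuit for $f$. The algorithm is called *proper* if its output is of the promised type. Finding a smallest circuit is NP-hard already for set-multilinear depth-3 circuits [Hås90]. Yet for that class, with any top fan-in, a small branching program can be found in polynomial time [BBB+00, KS06]. When the top fan-in is large, it is therefore natural to ask for a small circuit of any shape.

The method of [BBB+00, KS06] needs all multiplication gates to partition the variables in the same way, or else needs the degree to be logarithmic. In a multilinear circuit each gate has its own partition, and worst-case algorithms have been confined to very small top fan-in $k$. At depth 3, the case $k=2$ was treated by Shpilka [Shp09], and constant $k$ by Karnin & Shpilka [KS09] and by Bhargava, Saraf & Volkovich [BSV21]. Peleg, Shpilka & Volk [PSV24] obtained a running time of $\mathrm{poly}(n)$ times a tower of exponentials in $k$. At depth 4, Gupta, Kayal & Lokam [GKL12] gave a polynomial-time algorithm for $k=2$. For constant $k$, Bhargava, Saraf & Volkovich [BSV20] gave an algorithm that is quasi-polynomial in the circuit size and the field size. These algorithms work by recovering the gates, or clusters of similar gates.

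Large top fan-in has been handled in other models under further assumptions. Kayal & Saha [KS19] and Garg, Kayal & Saha [GKS20] turn lower bound methods into learning algorithms for *non-degenerate* circuits. Kaplan, Shpilka & Tal [KST26] use linear differential operators to reconstruct sums of powers when the exponent is large compared with the number of summands. For multilinear circuits, non-constant top fan-in was singled out as a challenge in [GKL12].

In this work we remove the restriction on the top fan-in, for all multilinear depth-3 circuits and for multilinear depth-4 circuits of constant bottom fan-in. We make no non-degeneracy assumption.

### 1.1 Multilinear $\Sigma\Pi\Sigma\Pi^{[\delta]}(k)$ circuits

Such a circuit computes a polynomial

$$f=\sum_{i=1}^k T_i=\sum_{i=1}^k\prod_j P_{ij},\tag{1}$$

where the $P_{ij}$ are multilinear of degree at most $\delta$, and the factors of each $T_i$ are on disjoint sets of variables. The degree of $f$ can be as large as $n$. The case $\delta=1$ is the class of all multilinear depth-3 circuits. Throughout, $\delta\ge1$ is a constant on which $O(\cdot)$ may depend, $n\ge2$, $k\ge4$, and logarithms are to base 2.

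**Theorem 1.** *Let $f\in\mathbb F[x_1,\dots,x_n]$ be computed by a multilinear $\Sigma\Pi\Sigma\Pi^{[\delta]}(k)$ circuit. There is a randomized algorithm which, given $n$, $k$, an integer $t\ge1$ and blackbox access to $f$, outputs with probability at least $0.99$ a division-free arithmetic circuit for $f$. It runs in time*

$$n^{O(t)}\cdot k^{O\left(t^2(\log k)^{1/t}\right)}.$$

*In particular, reconstruction is possible*

1. *in time $n^{O(1/\varepsilon)}$ if $k\le 2^{(\log n)^{1-\varepsilon}}$, for any fixed $0<\varepsilon<1$;*
2. *in time $n^{O(\log\log k)}\,k^{O((\log\log k)^2)}$ for every $k$.*

Thus circuits of size $s$ are reconstructed in time $s^{O((\log\log s)^2)}$. Field operations and queries have unit cost. If $\mathbb F$ is finite, the queries may come from an extension field whose degree is polynomial in the time bound. The algorithm is not proper. Unlike [GKL12, BSV20], it does not allow sparse factors $P_{ij}$ of unbounded degree.

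We now state the rank bound on which the proof rests. For $\alpha\subseteq[n]$ let $\partial^\alpha=\prod_{j\in\alpha}\partial/\partial x_j$. For families $\mathcal R,\mathcal C$ of subsets of $[n]$, let

$$M_f(\mathcal R,\mathcal C)=(\partial^\alpha\partial^\beta f)_{\alpha\in\mathcal R,\,\beta\in\mathcal C},\qquad \mathrm{sh}_m(\mathcal C)=\{\gamma:\ |\gamma|\le m,\ \gamma\subseteq\beta\text{ for some }\beta\in\mathcal C\}.$$

**Definition.** A multilinear polynomial $f$ is *$(k,\delta)$-thin* if for every $r\ge1$, every family $\mathcal R$ of $r$-sets and every family $\mathcal C$,

$$\operatorname{rank}_{\mathbb F(x_1,\dots,x_n)}M_f(\mathcal R,\mathcal C)\le k\cdot|\mathrm{sh}_{\delta r}(\mathcal C)|.$$

Every polynomial of the form (1) is $(k,\delta)$-thin (Lemma 5).

**Theorem 2.** *The conclusion of Theorem 1 holds for every $(k,\delta)$-thin polynomial.*

Thinness says that certain minors vanish, which is a Zariski-closed condition on the coefficients of $f$. So we get a de-bordering result with no bound on the top fan-in. For general depth-3 circuits of constant top fan-in, de-bordering is due to Dutta, Dwivedi & Saxena [DDS21].

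**Corollary 1.** *Every polynomial in the Zariski closure of the class (1) has a circuit of size $n^{O(\log\log k)}k^{O((\log\log k)^2)}$, and can be reconstructed as in Theorem 1.*

For polynomially related $n$ and $k$, Theorem 2 is optimal apart from the square in the exponent.

**Theorem 3.** *Over every field and for infinitely many $k$, there is a $(k,1)$-thin polynomial in at most $k$ variables that requires circuits of size $k^{\Omega(\log\log k)}$.*

### 1.2 Basic idea and approach

For multilinear $f$, the operator of [GKL12] can be written as $\Delta_{xy}(f)=f\cdot\partial_x\partial_yf-\partial_xf\cdot\partial_yf$. It is a $2\times2$ minor of a matrix $M_f$. We read its vanishing as a differential equation.

Suppose that it vanishes for all pairs of distinct variables, and that $f\ne0$. Then every derivative of the vector $F=(f,\partial_1f,\dots,\partial_nf)$ is a known rational function of $F$. By multilinearity, changing the $j$-th coordinate by $\xi$ changes $F$ by exactly $\xi\,\partial_jF$. So we can query $F$ at one random point and walk to any other point in $n$ steps. This walk is a circuit for $f$.

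For larger $k$, thinness makes larger minors vanish. One could let $F$ consist of all derivatives up to order $\Theta(\log k)$, but this costs $n^{\Theta(\log k)}$. The difficulty is to find a much shorter vector that is closed under differentiation. Thinness only concerns derivatives along the coordinate axes, whereas our short vector consists of derivatives along a few *generic* directions. We find the equations along the axes, and use linear algebra to transfer them to generic directions.

**Reconstruction Program:**

1. **Find equations.** Each equation eliminates one derivative $\partial^\tau f$. We show that if the surviving sets $\tau$ of size $\ell$ contain a sufficiently dense part, then a new vanishing minor can be found efficiently (Section 3.1).

2. **Deduce that few directions suffice.** Once no dense part remains, the linearized equations express all derivatives of order $\ell$ through those that involve one of $c=O(\ell\,k^{O(1/\ell)})$ generic directions (Section 3.2).

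3. **Reduce the number of directions.** We maintain a vector $F$ of derivatives of $f$, and a circuit that computes all first derivatives of $F$ from $F$ and its derivatives along $c$ directions. Each round raises $\ell$, repeats Steps 1 and 2, and lowers $c$ (Section 4.1). After $t+2$ rounds, $c=0$.

4. **Integrate.** Walk from a random point to $(x_1,\dots,x_n)$ as above (Section 4.2).

## 2 Preliminaries

**Notation:** Write $X=(x_1,\dots,x_n)$ and $\partial_j=\partial/\partial x_j$. Let $y=(y_1,\dots,y_n)$ be further variables, and let $y^\alpha=\prod_{j\in\alpha}y_j$. For a vector $u$, called a *direction*, put $\partial_u=\sum_ju_j\partial_j$ and $u(y)=\sum_ju_jy_j$. The size of a circuit $\Psi$ is denoted $|\Psi|$. A circuit with divisions is *defined* at an input if no division by zero occurs there.

**Generic constants:** Let $\mathbb E$ be $\mathbb F$ with an unlimited supply of indeterminates adjoined, and let $\mathbb K=\mathbb E(X)$. The $\partial_j$ vanish on $\mathbb E$. We describe a *deterministic* algorithm that performs arithmetic, zero tests and queries in $\mathbb K$ at unit cost, and outputs a division-free circuit for $f$ with constants in $\mathbb E$. The coordinates of its query points will be polynomials of degree at most 2 in $X$ and the indeterminates. The following lemma turns it into a randomized algorithm over $\mathbb F$.

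**Lemma 1** ([DL78, Zip79, Sch80]). *A nonzero polynomial of degree $d$ vanishes at a point with independent uniform coordinates from a finite set $S$ with probability at most $d/|S|$.*

Suppose the algorithm takes at most $U\ge n$ steps. Every element it computes has a numerator and a denominator of degree $2^{O(U)}$. Substitute random values from a set of size $2^{CU}$, for a large constant $C$, for $X$ and for the indeterminates. The input gates of the output circuit stay formal. With probability at least $0.99$, all nonzero numerators and denominators stay nonzero. The run then follows the same branches, and outputs a specialization of the symbolic circuit, which still computes $f$.

If $\mathbb F$ is too small, we use an extension of degree $O(U)$. We then return to $\mathbb F$, with polynomial overhead, by writing each gate in an $\mathbb F$-basis that contains 1.

Fix directions $v_1,\dots,v_n$ whose $n^2$ entries are distinct indeterminates, and let $D_a=\partial_{v_a}$.

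**Derivatives from the blackbox:**

**Lemma 2.** *For directions $u_1,\dots,u_w\in\mathbb E^n$, the value of $\partial_{u_1}\cdots\partial_{u_w}f$ at a point $p$ can be computed in time $2^w\mathrm{poly}(n,w)$.*

*Proof.* We want the coefficient of $\xi_1\cdots\xi_w$ in $f(p+\sum_i\xi_iu_i)$. Let $G(\xi)$ be the homogeneous part of degree $w$ of this polynomial. Each value of $G$ is obtained by univariate interpolation from $n+1$ queries. The coefficient equals $\sum_{J\subseteq[w]}(-1)^{w-|J|}G(1_J)$, where $1_J$ is the indicator vector of $J$. ∎

**Differentiating a circuit:** Let $\Phi(Z_1,\dots,Z_m)$ be a circuit over $\mathbb E$, possibly with divisions. Its *$w$-th prolongation* has inputs $Z_{i,J}$ for $J\subseteq[w]$. It evaluates $\Phi$ at $Z_i=\sum_JZ_{i,J}\epsilon^J$ modulo $\epsilon_1^2,\dots,\epsilon_w^2$, and outputs the coefficient of $\epsilon_1\cdots\epsilon_w$. It has size $2^{O(w)}|\Phi|$, and it is defined whenever $\Phi$ is defined at $(Z_{i,\emptyset})_i$.

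**Lemma 3** (Chain rule). *Let $\Phi$ be defined at $g\in\mathbb K^m$, let $w\geq 1$, and set $Z_{i,\emptyset}=g_i$.*

1. *If $d_1,\dots,d_w$ are derivatives along directions in $\mathbb E^n$ and $Z_{i,J}=(\prod_{j\in J}d_j)g_i$, then the prolongation outputs $d_1\cdots d_w(\Phi(g))$.*
2. *For arbitrary values $Z_{i,J}$ with $J\neq\emptyset$, it outputs*
$$\sum_{\{J_1,\dots,J_p\}}\ \sum_{i_1,\dots,i_p}\frac{\partial^p\Phi}{\partial Z_{i_1}\cdots\partial Z_{i_p}}(g)\,Z_{i_1,J_1}\cdots Z_{i_p,J_p},$$
*where the outer sum is over the partitions of $[w]$ into nonempty blocks.*

The first part holds because $g\mapsto\prod_j(1+\epsilon_jd_j)g$ is a homomorphism of $\mathbb E$-algebras. The second is Faà di Bruno's formula, which follows by expanding in one $\epsilon_j$ at a time. Both hold in every characteristic. In the situation of part 1 we speak of prolonging $\Phi$ *along* $d_1,\dots,d_w$.

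**Removing divisions:**

**Lemma 4** ([Str73]). *Given a circuit $\Psi$ with divisions that computes a polynomial of degree at most $n$, and a point at which $\Psi$ is defined, one can compute an equivalent division-free circuit in time $\mathrm{poly}(|\Psi|,n)$.*

### 2.1 The rank bound

The next lemma is a variant of the skewed partial derivative bound that Kayal, Nair & Saha [KNS16] used to prove lower bounds for multilinear depth-3 circuits. We need it at a generic point and for an arbitrary family of columns.

**Lemma 5.** *A polynomial of the form (1) is $(k,\delta)$-thin.*

*Proof.* By subadditivity of rank it suffices to treat one nonzero product $T=\prod_jP_j$. Let $B_j\subseteq[n]$ index the variables of $P_j$. The entry $(\alpha,\beta)$ of $M_T$ is the coefficient of $y^\beta$ in $(\partial^\alpha T)(X+y)$. This polynomial is zero unless $\alpha\subseteq\bigcup_jB_j$, and in that case it equals $\prod_j(\partial^{\alpha\cap B_j}P_j)(X+y)$.

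At most $r=|\alpha|$ of the sets $B_j$ meet $\alpha$. For each of these, matching the constant terms in $y$ gives

$$(\partial^{\alpha\cap B_j}P_j)(X+y)=a\cdot P_j(X+y)+\sum_{\gamma\subseteq B_j,\ 1\le|\gamma|\le\delta}a_\gamma\, y^\gamma,\qquad a,a_\gamma\in\mathbb F(X).$$

Multiplying out, $(\partial^\alpha T)(X+y)$ lies in the $\mathbb F(X)$-span of the polynomials

$$Q_\gamma=y^\gamma\prod_{j:\,B_j\cap\gamma=\emptyset}P_j(X+y),\qquad|\gamma|\le\delta r.$$

These do not depend on $\alpha$. The coefficient of $y^\beta$ in $Q_\gamma$ is zero unless $\gamma\subseteq\beta$. Hence only the $\gamma\in\mathrm{sh}_{\delta r}(\mathcal C)$ contribute to the row space. ∎

Theorem 1 therefore follows from Theorem 2. Until the end of Section 4.3, $f$ is a fixed $(k,\delta)$-thin polynomial.

## 3 Finding Differential Equations

We borrow the notions of prolongation and symbol from the formal theory of differential equations (see [Sei10]), but use no result of that theory.

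**Definition** (Equations). An *equation of order $R$* consists of a division-free circuit $\Phi(Z_1,\dots,Z_m)$ over $\mathbb F$ and monomials $\mu_1,\dots,\mu_m$ of degree $R$ in $y$, such that $\Phi(g)=0$ for $g=(\mu_1(\partial)f,\dots,\mu_m(\partial)f)$. Its *symbol* is

$$\mathrm{sym}(\Phi)=\sum_i\frac{\partial\Phi}{\partial Z_i}(g)\,\mu_i\ \in\ \mathbb F(X)[y].$$

The *trivial equations* are $\partial_j^2f=0$, with symbols $y_j^2$.

Give $y_j$ the weight $2^j$, and extend the weight $\mathrm{wt}$ additively to monomials. A set $\tau$ has the weight of $y^\tau$, so distinct sets have distinct weights. An equation has *head* $\tau\subseteq[n]$ if $y^\tau$ occurs in its symbol and every other monomial of the symbol has smaller weight.

Let $\mathcal E$ be a set of equations with heads. A subset of $[n]$ is a *face* if it contains no head. We define two ideals of $\mathbb K[y]$:

- $I(\mathcal E)$ is generated by the symbols and the $y_j^2$.
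- $I_0(\mathcal E)$ is generated by the monomials $y^\tau$ of the heads and the $y_j^2$.

The faces index a basis of $\mathbb K[y]/I_0(\mathcal E)$.

**Definition** (Cores). A nonempty family $\mathcal F$ of $\ell$-sets is a *$c$-core* if every $(\ell-1)$-subset of a member lies in more than $c$ members.

We can decide in polynomial time whether a given family contains a $c$-core, and find one if so. While some $(\ell-1)$-set lies in at least one and at most $c$ members, delete those members. No member of a $c$-core is ever deleted, and what remains is empty or a $c$-core.

### 3.1 A core yields a new equation

For an integer $r\ge1$ put

$$\ell(r)=12\delta^2r,\qquad c(r)=r\left(16\delta\lceil k^{1/r}\rceil\right)^{3\delta}.$$

**Lemma 6** (Core Lemma). *Let $\mathcal F$ be a $c(r)$-core of $\ell(r)$-sets, and let $\Gamma$ be the family of all subsets of its members. In time $\mathrm{poly}(n,|\Gamma|)$ we can find an equation of order $(2\delta+1)r<\ell(r)$ whose head lies in $\Gamma$.*

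*Proof.* Write $\ell=\ell(r)$, $c=c(r)$, $\kappa=\lceil k^{1/r}\rceil$ and $b=2\delta r$. We look for a family of columns whose shadow is small compared with two quantities: the number of columns, and the number of ways to extend a column by $r$ elements inside $\Gamma$.

*Choosing a link.* For $\sigma\in\Gamma$ let $N(\sigma)=\{j\notin\sigma:\sigma\cup\{j\}\in\Gamma\}$. For $p<\ell$ let $d_p$ be the minimum of $|N(\sigma)|$ over the $p$-sets $\sigma\in\Gamma$. Enlarging $\sigma$ can only shrink $N(\sigma)$, so

$$d_0\ge d_1\ge\dots\ge d_{\ell-1}>c.$$

Define the real number $H$ by $d_{2b}=rH^{3\delta}$. Then $H>16\delta\kappa$. Note that $(3\delta+2)b<\ell$. The $3\delta$ ratios $d_p/d_{p+b}$, for $p=2b,3b,\dots,(3\delta+1)b$, have product at most $d_{2b}/r=H^{3\delta}$. Fix one of these $p$ with

$$d_p\le H\,d_{p+b},$$

and a $p$-set $\sigma\in\Gamma$ with $|N(\sigma)|=d_p$. For $0\le j\le b$ let $\mathcal L_j$ be the family of $j$-sets $\gamma\subseteq N(\sigma)$ with $\sigma\cup\gamma\in\Gamma$. Double counting gives $(j+1)|\mathcal L_{j+1}|\ge d_{p+b}|\mathcal L_j|$ for $j<b$.

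*Choosing the columns.* Let $A$ be a uniformly random subset of $N(\sigma)$ of size $m=\min(d_p,\lceil rH^2\rceil)$. Let $E_j$ be the expected number of members of $\mathcal L_j$ inside $A$. For $j<b$,

$$\frac{E_{j+1}}{E_j}\ge\frac{d_{p+b}}{b}\cdot\frac{m-j}{d_p-j}\ge4\kappa .$$

Indeed, if $m=d_p$, the middle expression exceeds $c/b\ge 4\kappa$. Otherwise $m-j\ge rH^2/2$, and the expression is at least $rH^2/(2bH)=H/(4\delta)$.

It follows that $\sum_{j\le\delta r}E_j\le2E_{\delta r}$ and $E_b\ge(4\kappa)^{\delta r}E_{\delta r}\ge4kE_{\delta r}$. So for some $A$, the number of members of $\mathcal L_b$ inside $A$ exceeds $k$ times the number of members of $\mathcal L_0\cup\dots\cup\mathcal L_{\delta r}$ inside $A$. The method of conditional expectations finds such an $A$ in time $\mathrm{poly}(n,|\Gamma|)$.

Let $\mathcal C=\{\beta\in\mathcal L_b:\beta\subseteq A\}$, and let $\mathcal R$ consist of all $r$-sets in $\Gamma$. Let $M=M_f(\mathcal R,\mathcal C)$ and $\rho=\operatorname{rank}M$. Since $|\Gamma|\ge2^\ell$, Lemma 2 computes $M$ within the time bound. Thinness and the choice of $A$ give

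$$\rho<|\mathcal C|.\tag{2}$$

Since $\delta r\le m\le2rH^2$ and $6\kappa<H$, thinness also gives

$$\rho\le k\sum_{j\le\delta r}\binom mj\le\kappa^{\delta r}\left(\frac{3m}{\delta r}\right)^{\delta r}\le(6\kappa H^2)^{\delta r}<H^{3\delta r}.\tag{3}$$

*Choosing the minor.* Scan the rows in order of increasing weight, and keep each row that is independent of the earlier ones. This gives a row basis $\mathcal R_0$. Define a column basis $\mathcal C_0$ in the same way. The $\rho\times\rho$ submatrix $M_0$ on $\mathcal R_0\times\mathcal C_0$ is invertible, with $\det M_0=1$ if $\rho=0$.

By (2) there is a $\beta\in\mathcal C\setminus\mathcal C_0$. It is a $b$-set of $\Gamma$. Extend it inside $\Gamma$ one element at a time. Since $b+r\le2b$, the number of $r$-sets $\alpha$ disjoint from $\beta$ with $\alpha\cup\beta\in\Gamma$ is at least $d_{2b}^{\,r}/r!\ge H^{3\delta r}$. By (3), one such $\alpha$ lies outside $\mathcal R_0$.

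The submatrix $M'$ on $(\mathcal R_0\cup\{\alpha\})\times(\mathcal C_0\cup\{\beta\})$ has size $\rho+1$ and rank $\rho$. Our equation is $\det M'=0$. Here $\Phi$ is a polynomial-size division-free circuit for the determinant [Ber84], and the entry $(\alpha',\beta')$ carries the monomial $y^{\alpha'}y^{\beta'}$.

Let $\lambda$ and $\lambda'$ span the left and right kernels of $M'$, scaled so that $\lambda_\alpha=\lambda'_\beta=1$. The cofactor of the entry $(\alpha',\beta')$ is $\det(M_0)\lambda_{\alpha'}\lambda'_{\beta'}$, up to a global sign. Therefore

$$\mathrm{sym}(\Phi)=\pm\det(M_0)\Big(\sum_{\alpha'}\lambda_{\alpha'}y^{\alpha'}\Big)\Big(\sum_{\beta'}\lambda'_{\beta'}y^{\beta'}\Big).$$

By the choice of the bases, row $\alpha$ is a combination of lighter rows of $\mathcal R_0$, and column $\beta$ is a combination of lighter columns of $\mathcal C_0$. So $y^\alpha$ and $y^\beta$ are the heaviest monomials of the two factors, and the head is $\alpha\cup\beta\in\Gamma$. ∎

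### 3.2 When no core is left

Call an ideal $I\subseteq\mathbb K[y]$ *$(\ell,c)$-full* if $I+(v_1(y),\dots,v_c(y))$ contains all forms of degree $\ell$. This property is preserved when $I$ or $\ell$ grows.

The next proof combines two standard devices: stresses on simplicial complexes [Lee96], and degeneration to leading monomials [Eis95, Chapter 15].

**Lemma 7.** *Let $0\le c\le n$. If the faces of size $\ell$ contain no $c$-core, then $I_0(\mathcal E)$ and $I(\mathcal E)$ are both $(\ell,c)$-full.*

*Proof.* Suppose that a nonzero linear functional $h$ on the forms of degree $\ell$ vanishes on those in $I_0(\mathcal E)+(v_1(y),\dots,v_c(y))$. The monomials on which $h$ is nonzero correspond to a nonempty family $\mathcal F$ of faces. Let $\tau$ be an $(\ell-1)$-subset of a member. Then

$$\sum_jv_{aj}\,h(y^\tau y_j)=0\qquad(a=1,\dots,c).$$

Any $c$ columns of the $c\times n$ matrix $(v_{aj})$ are independent. The values $h(y^\tau y_j)$ are not all zero, so more than $c$ of them are nonzero. Thus $\mathcal F$ is a $c$-core, a contradiction. This proves the claim for $I_0(\mathcal E)$.

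For $I(\mathcal E)$, form the matrix whose rows are the coefficient vectors of the degree-$\ell$ forms $\nu\cdot\mathrm{sym}(\Phi)$, $\nu y_j^2$ and $\nu v_a(y)$, where $\nu$ is a monomial and $a\le c$. We must show that it has full column rank. The symbols do not involve the indeterminates $v_{aj}$. With a new variable $\xi$, do the following.

- Substitute $\xi^{2^j}v_{aj}$ for $v_{aj}$.
- Multiply the column of each monomial $\mu$ by $\xi^{-\mathrm{wt}(\mu)}$.
- Multiply the three kinds of rows by $\xi^{\mathrm{wt}(\nu y^\tau)}$, $\xi^{\mathrm{wt}(\nu y_j^2)}$ and $\xi^{\mathrm{wt}(\nu)}$ respectively, where $\tau$ is the head of $\Phi$.

The entries are now polynomials in $\xi$. At $\xi=0$ we get the corresponding matrix for $I_0(\mathcal E)$, up to nonzero row factors. That matrix has full column rank, so some maximal minor of the original matrix is nonzero. ∎

## 4 Reconstruction of Thin Polynomials

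**Definition** (Systems). A *$c$-system* for $f$ is a pair $(\mathcal S,\Psi)$ with the following properties.

- $\mathcal S$ is a finite set of monomials in $D_1,\dots,D_n$ that contains 1 and is closed under taking divisors. We write $F=(\theta f)_{\theta\in\mathcal S}$.
- $\Psi=(\Psi_1,\dots,\Psi_n)$ is a circuit over $\mathbb E$ with divisions. It is defined at the input $(F,D_1F,\dots,D_cF)$, and there $\Psi_j$ outputs $\partial_jF$.

There is a trivial $n$-system: take $\mathcal S=\{1\}$, and let $\Psi$ multiply by the inverse of the matrix $(v_{aj})$. Our goal is a $0$-system.

### 4.1 Reducing the number of directions

There may be as many as $n^\ell$ derivatives of order $\ell$, and we cannot afford to write them all down. The next lemma makes use of fullness without doing so.

**Lemma 8.** *Let $(\mathcal S,\Psi)$ be a $c$-system, let $0\le c'\le c$, and let $\ell\ge3$. Let $\mathcal E$ be a set of equations of order less than $\ell$ such that $I(\mathcal E)$ is $(\ell,c')$-full. Let $B$ be an upper bound on $n$, $|\mathcal S|$, $\binom{c+\ell}{\ell}$, $2^{\ell+\max_{\theta\in\mathcal S}\deg\theta}$ and the total size of $\mathcal E$. Then in time $B^{O(1)}|\Psi|$ we can construct a $c'$-system $(\mathcal S',\Psi')$ with*

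$$\mathcal S'=\{\pi\theta:\ \theta\in\mathcal S,\ \pi\text{ a monomial in }D_1,\dots,D_c\text{ of degree less than }\ell\}$$

*and $|\Psi'|\le B^{O(1)}|\Psi|$.*

*Proof.* In this proof $\pi$ ranges over the monomials in $D_1,\dots,D_c$ of degree at most $\ell$. Let $W^*=(W^*_\pi)_\pi$, where $W^*_\pi=\pi F\in\mathbb K^{\mathcal S}$. Let $F'=(\theta f)_{\theta\in\mathcal S'}$.

Given $W^*$, we obtain $\partial_j\pi F$ for $\deg\pi<\ell$ by prolonging $\Psi_j$ along the factors of $\pi$. This gives $\partial_jF'$. So it suffices to compute $W^*$ from $(F',D_1F',\dots,D_{c'}F')$.

Call $\pi$ *unknown* if it has degree $\ell$ and involves none of $D_1,\dots,D_{c'}$. For every other $\pi$, the entries of $W^*_\pi$ are among the given inputs. A *perturbation* is a tuple $\eta=(\eta_\pi)_\pi$ of vectors in $\mathbb K^{\mathcal S}$, with $\eta_\pi=0$ unless $\pi$ is unknown. The perturbations form a space of dimension $q\le B^2$.

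We will build circuits, called *tests*, that take an input $W=(W_\pi)_\pi$. Their values at $W^*+\eta$ will be linear in $\eta$, and will all vanish only for $\eta=0$.

*Tables.* Let $\bar u=(u_1,\dots,u_\ell)$ be a tuple of directions. For $J\subseteq[\ell]$ with $\deg\pi+|J|\le\ell$, we compute from $W$ a vector $Y_{\bar u}[\pi,J]$ whose value at $W^*$ is $\pi\prod_{i\in J}\partial_{u_i}F$. We call $\deg\pi+|J|$ the *level* of this entry.

Put $Y_{\bar u}[\pi,\emptyset]=W_\pi$. For $J\ne\emptyset$, let $i=\max J$ and $J^-=J\setminus\{i\}$. The circuit $\Psi_{u_i}=\sum_j(u_i)_j\Psi_j$ computes $\partial_{u_i}F$. Prolong it along the factors of $\pi$ and the derivatives $\partial_{u_{i'}}$ for $i'\in J^-$. As inputs use the entries $Y_{\bar u}[\pi',J']$ and $Y_{\bar u}[\pi'D_a,J']$, for $\pi'\mid\pi$, $J'\subseteq J^-$ and $a\le c$. Define $Y_{\bar u}[\pi,J]$ to be the output. By Lemma 3(1) and induction on $|J|$, it has the stated value at $W^*$. The whole table has a circuit of size $B^{O(1)}|\Psi|$.

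Now evaluate the table at $W^*+\eta$. Each entry depends only on entries of the same or lower level, so the entries of level less than $\ell$ do not change. In particular, no division by zero occurs.

Among the inputs to an entry $[\pi,J]$ of level $\ell$, only the entries $[\pi D_a,J^-]$ have level $\ell$. In Lemma 3(2) these occur only in the term of the one-block partition. Hence the change $\Delta[\pi,J]$ in an entry of level $\ell$ satisfies

$$\Delta[\pi,\emptyset]=\eta_\pi,\qquad\Delta[\pi,J]=\sum_{a\le c}A_a(u_i)\,\Delta[\pi D_a,J^-].\tag{4}$$

Here $A_a(u)$ is the Jacobian matrix of $\Psi_u$ with respect to the input block $D_aF$, taken at the true input. It is linear in $u$. So the change in $Y_{\bar u}[1,[\ell]]$ is

$$h(\bar u)=\sum_{a_1,\dots,a_\ell\le c}A_{a_\ell}(u_\ell)\cdots A_{a_1}(u_1)\,\eta_{D_{a_1}\cdots D_{a_\ell}}\ \in\ \mathbb K^{\mathcal S}.$$

This is linear in $\eta$ and in each $u_i$.

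*Tests.* There are four kinds. Each vanishes at $W^*$, and we give its value at $W^*+\eta$.

(a) For each $i<\ell$, take $Y_{\bar u}[1,[\ell]]-Y_{\bar u'}[1,[\ell]]$, where $\bar u'$ is $\bar u$ with $u_i$ and $u_{i+1}$ exchanged. The value is $h(\bar u)-h(\bar u')$.

(b) For each $a\le c'$, take $Y_{\bar u}[1,[\ell]]-Y_{\bar u}[D_a,[\ell-1]]$ with $u_\ell=v_a$. By (4), the change in the second term involves only vectors $\eta_\pi$ with $D_a\mid\pi$, and these are zero. The value is $h(u_1,\dots,u_{\ell-1},v_a)$.

(c) For each unknown $\pi=D_{a_1}\cdots D_{a_\ell}$, take $Y_{\bar u}[1,[\ell]]-W_\pi$ with $\bar u=(v_{a_1},\dots,v_{a_\ell})$. The value is $h(\bar u)-\eta_\pi$.

(d) Let $\theta\in\mathcal S$, and let $(\Phi,\mu_1,\dots,\mu_m)$ be an equation of order $R$ that is trivial or belongs to $\mathcal E$. Let $\bar u=(u_1,\dots,u_{\ell-R})$. Write $(\bar u,\mu_i)$ for $\bar u$ followed by the $R$ coordinate directions that make up $\mu_i$. Prolong $\Phi$ along the factors of $\theta$ and along $\partial_{u_1},\dots,\partial_{u_{\ell-R}}$.

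This prolongation needs the inputs $\theta'\prod_{j\in J}\partial_{u_j}\,\mu_i(\partial)f$, for $\theta'\mid\theta$ and $J\subseteq[\ell-R]$. For each of them we supply the $\theta'$-coordinate of

$$Y_{(\bar u,\mu_i)}\big[1,\ J\cup\{\ell-R+1,\dots,\ell\}\big].$$

At $W^*$ the output is a derivative of $\Phi(g)=0$, so it vanishes. At $W^*+\eta$, only the inputs with $J=[\ell-R]$ change. Since $\ell-R\ge1$, each term in Lemma 3(2) contains at most one of them, and the other factors of such a term do not depend on $\bar u$. So the value is

$$\sum_i\frac{\partial\Phi}{\partial Z_i}(g)\,h(\bar u,\mu_i)_\theta+\sum_i\ \sum_{\theta'\mid\theta,\ \theta'\ne\theta}e_{i,\theta'}\,h(\bar u,\mu_i)_{\theta'},\tag{5}$$

with coefficients $e_{i,\theta'}$ that depend on neither $\bar u$ nor $\eta$.

**Claim 1.** *Suppose that all tests vanish at $W^*+\eta$ whenever their free directions $u_i$ are coordinate directions. Then $\eta=0$.*

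*Proof of Claim 1:* By (a), the multilinear map $h$ is symmetric. So for each $\theta\in\mathcal S$ there is a linear functional $h_\theta$ on the forms of degree $\ell$ with $h_\theta(u_1(y)\cdots u_\ell(y))=h(\bar u)_\theta$.

We show that $h_\theta=0$ by induction on $\deg\theta$. By the induction hypothesis, the second sum in (5) is zero. Then (d) says that $h_\theta$ vanishes on the degree-$\ell$ part of $I(\mathcal E)$. By (b), it vanishes on the multiples of $v_1(y),\dots,v_{c'}(y)$. Fullness gives $h_\theta=0$.

Thus $h=0$, and (c) gives $\eta=0$. □

*Few directions suffice.* Apart from the choice of the free directions, there are $B^{O(1)}$ tests. Take $q$ copies of each test, using new indeterminates as the entries of the free directions of each copy. The value of a copy is a matrix with $q$ columns applied to $\eta$. The entries of this matrix are polynomials in the indeterminates of that copy.

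Fix a test, and let $\rho_i$ be the rank of its first $i$ copies taken together, with $\rho_0=0$. If $\rho_q=q$, these copies already force $\eta=0$. Otherwise $\rho_{i+1}=\rho_i$ for some $i<q$. All minors of size $\rho_i+1$ of the first $i+1$ copies then vanish identically, and they remain zero when we specialize the directions of copy $i+1$. So the rows of the first $i$ copies span the rows of the test for every choice of coordinate directions. By Claim 1, the copies of all the tests together force $\eta=0$.

*The circuit.* The tests are affine functions of the unknown entries of $W$, when the other entries have their true values. The circuit $\Psi'$ copies the other entries from its input. It evaluates the tests with the unknown part set to zero and to each of the $q$ unit vectors. All these points have the form $W^*+\eta$. This yields a linear system whose unique solution is the unknown part of $W^*$.

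The circuit solves this system by Gaussian elimination with a fixed sequence of pivots. We find valid pivots by running the elimination once in $\mathbb K$ on the true input, which Lemma 2 provides. In total we use $B^{O(1)}$ tables, prolongations and further gates. This gives the bounds on size and time. ∎

### 4.2 Integrating a $0$-system

**Lemma 9.** *From a $0$-system $(\mathcal S,\Psi)$ we can compute a division-free circuit for $f$ in time polynomial in $n$, $|\mathcal S|$, $|\Psi|$ and $2^{\max_{\theta\in\mathcal S}\deg\theta}$.*

*Proof.* Let $z=(z_1,\dots,z_n)$ be new indeterminates of $\mathbb E$, and let $p_j=(x_1,\dots,x_j,z_{j+1},\dots,z_n)$. Lemma 2 gives the vector of constants $F(p_0)=F(z)$.

Replacing $X$ by $p_{j-1}$ only renames variables. So $\Psi_j$ is defined at $F(p_{j-1})$, and there it outputs $(\partial_jF)(p_{j-1})$. The entries of $F$ are multilinear, and hence

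$$F(p_j)=F(p_{j-1})+(x_j-z_j)\,\Psi_j(F(p_{j-1})).$$

These $n$ steps form a circuit for $F(p_n)=F$, one of whose entries is $f$. At $X=z$ every copy of $\Psi$ receives the input $F(z)$, so the circuit is defined there. Now apply Lemma 4. ∎

### 4.3 Proof of Theorems 1 and 2

Let $g=\lceil(\log k)^{1/t}\rceil$ and $c_0=n$. For $i=1,\dots,t+1$ put

$$r_i=\min(g^{i-1},\lceil\log k\rceil),\qquad\ell_i=\ell(r_i),\qquad c_i=\min(c_{i-1},c(r_i)).$$

Then $r_1=1$, $r_i\le r_{i+1}\le gr_i$ and $r_{t+1}=\lceil\log k\rceil$. Finally, put $c_{t+2}=0$ and $\ell_{t+2}=c(r_{t+1})+\ell_{t+1}$. Since $\lceil k^{1/r_{t+1}}\rceil=2$, we have $\ell_{t+2}=O(\log k)$.

**Algorithm:** `THINRECON`$(n,k,t,\mathcal O_f)$

**Input:** an oracle $\mathcal O_f$ for a $(k,\delta)$-thin polynomial $f$.

**Output:** a division-free circuit computing $f$.

---

1. Let $\mathcal E=\emptyset$, and start with the trivial $n$-system.
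2. For $i=1,\dots,t+1$:

   (a) *Find equations.* List the faces of size at most $\ell_i$. While the faces of size $\ell_i$ contain a $c(r_i)$-core, add to $\mathcal E$ the equation given by Lemma 6, and update the list.

   (b) *Reduce directions.* Apply Lemma 8 with $\ell=\ell_i$ to turn the $c_{i-1}$-system into a $c_i$-system.
3. Apply Lemma 8 with $\ell=\ell_{t+2}$ to obtain a $0$-system.
4. Output the circuit of Lemma 9.

---

**Claim 2.** *From the end of Step 2(a) of round $i$ onwards, $I_0(\mathcal E)$ and $I(\mathcal E)$ are $(\ell_i,c_i)$-full. In Step 3 they are $(\ell_{t+2},0)$-full.*

*Proof of Claim 2:* If $c_i=c(r_i)$, apply Lemma 7. Otherwise $c_i=c_{i-1}$, and the property is inherited from the previous round. For $i=1$ this second case is trivial, since $v_1(y),\dots,v_n(y)$ span the linear forms.

If a face of size $\ell_{t+2}$ survived round $t+1$, then its subsets of size $\ell_{t+1}$ would form a $c(r_{t+1})$-core. So there is no such face, and Lemma 7 applies with $c=0$. □

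*Running time:* Let

$$N=\prod_{i=1}^{t+2}\binom{c_{i-1}+\ell_i}{\ell_i}.$$

The first factor is $n^{O(1)}$. The last is at most $2^{c_{t+1}+\ell_{t+2}}=k^{O(1)}$. For $1\le i\le t$ we have $c_i/\ell_{i+1}=O(k^{3\delta/r_i})$, and so

$$\binom{c_i+\ell_{i+1}}{\ell_{i+1}}\le\Big(3+\frac{3c_i}{\ell_{i+1}}\Big)^{\ell_{i+1}}\le2^{O(r_{i+1})}\,k^{O(r_{i+1}/r_i)}=k^{O(g)}.$$

Hence $N\le n^{O(1)}k^{O(gt)}$.

Next we bound the lists in round $i$. Let $Q=\mathbb K[y]/I_0(\mathcal E)$ at any moment of that round. The list has length $\dim Q_{\le\ell_i}$. For each $j<i$, Claim 2 shows that $Q$ is generated, as a module over $\mathbb K[v_1(y),\dots,v_{c_j}(y)]$, by its elements of degree less than $\ell_j$. Therefore

$$\dim Q_{\le\ell_{j+1}}\le\binom{c_j+\ell_{j+1}}{\ell_{j+1}}\dim Q_{\le\ell_j}.$$

Since $\dim Q_{\le\ell_1}\le\binom{n+\ell_1}{\ell_1}$, the list has at most $N$ faces. We generate it by extending faces one element at a time. The head of each new equation is on the list, and adding the equation removes it. So each round adds at most $N$ equations, each in time $\mathrm{poly}(N,t)$.

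Every set $\mathcal S$ that occurs has at most $N$ elements, of degree at most $\sum_i\ell_i=O(t\log k)$. So every call to Lemma 8 can use one bound $B=n^{O(1)}k^{O(gt)}$. Each of the $t+2$ calls multiplies the circuit size by $B^{O(1)}$. The total time, including Step 4, is

$$B^{O(t)}=n^{O(t)}k^{O(gt^2)},\qquad\text{where } g\le2(\log k)^{1/t}.$$

*Correctness:* By Lemma 6, all equations present in round $i$ have order less than $\ell_i$, and $\ell_i\ge12$. The same holds in Step 3 with $\ell_{t+2}$. Claim 2 supplies the remaining hypothesis of Lemma 8. So Step 3 produces a $0$-system, and Step 4 produces a circuit for $f$. The random substitution of Section 2 gives the randomized algorithm.

For item 1 of Theorem 1, take $t=\lceil1/\varepsilon\rceil$. Then $(\log k)^{1+1/t}\le(\log n)^{1-\varepsilon^2}$, so the factor that depends on $k$ is $n^{o(1)}$. For item 2, take $t=\lceil\log\log k\rceil$, so that $(\log k)^{1/t}\le2$. This proves Theorem 2 and, by Lemma 5, Theorem 1. ∎

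### 4.4 Proof of Theorem 3

Let $L=4^w$ with $w\ge2$, and let $k=2^{3L}$. For $0\le i<w$ let $\mathbb G_i$ be the field with $2^{L/2^i}\ge L$ elements. Let $C_i\subseteq\mathbb G_i^L$ be a Reed–Solomon code of dimension $2^i$. It has $2^L$ words, and any $2^i$ coordinates determine a word.

Take a variable $x_{p,a}$ for each position $p\in[L]$ and each $a\in\prod_i\mathbb G_i$. There are at most $L\,2^{2L}\le k$ variables. To each $\omega=(\omega_i)_i\in\prod_iC_i$ assign the monomial

$$\prod_{p\in[L]}x_{p,(\omega_i(p))_i}.$$

Let $V$ be the $\mathbb F$-span of these monomials. Then $\dim V=2^{Lw}=k^{\Omega(\log\log k)}$.

We claim that every $f\in V$ is $(k,1)$-thin. Fix an $r$-set $\gamma$ of variables, and count the $r$-sets $\alpha$ for which $\alpha\cup\gamma$ is contained in one of the monomials. There are at most $2^L$ choices for the positions of $\alpha$. For $2^i\le r$, the word $\omega_i$ is determined by $\gamma$. For each other $i$, there are at most $2^{Lr/2^i}$ choices for the $i$-th components of $\alpha$. Since $\sum_{2^i>r}r/2^i<2$, the count is at most $2^{3L}=k$.

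Now consider $M_f(\mathcal R,\mathcal C)$, where $\mathcal R$ consists of $r$-sets. Assign each column $\beta$ with $|\beta|\ge r$ to one of its $r$-subsets $\gamma$. The columns assigned to $\gamma$ are supported on a common set of at most $k$ rows. Each column with $|\beta|<r$ is itself a member of $\mathrm{sh}_r(\mathcal C)$. So the rank is at most $k\,|\mathrm{sh}_r(\mathcal C)|$, as claimed.

A circuit of size $s\ge k$ is given by one of $s^{O(s)}$ labelled graphs and at most $s$ constants. By a dimension argument if $\mathbb F$ is infinite, and by counting if it is finite, such circuits compute all of $V$ only if $s\log s=\Omega(\dim V)$. ∎

## 5 Discussion and Open Problems

In Boolean complexity, natural lower bound proofs are known to yield learning algorithms [CIKK16]. Theorem 2 is an exact, worst-case statement of this kind for one algebraic rank measure, with almost polynomial overhead. The following questions remain open.

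- **Polynomial time for every top fan-in:** We do not achieve this for $k=\mathrm{poly}(n)$. By Theorem 3, it would require a property of multilinear depth-3 circuits beyond thinness. For thin polynomials, the optimal exponent lies between $\log\log k$ and $(\log\log k)^2$.

- **Unbounded bottom fan-in:** Every syntactically multilinear circuit of polynomial size has an equivalent multilinear depth-4 circuit of size $2^{O(\sqrt{n\log n})}$ [KOS19]. So our bound $s^{O((\log\log s)^2)}$, if extended to all multilinear depth-4 circuits, would reconstruct all those circuits in time $2^{\tilde O(\sqrt n)}$.

- **Output of small depth:** Can the output be made a multilinear circuit of constant depth and almost polynomial size?

- **Derandomization:** Randomness is used only to specialize the indeterminates. A deterministic version would give hitting sets of almost polynomial size for multilinear depth-3 circuits.

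## References

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

[Ber84] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.*, 18(3):147–150, 1984.

[BSV20] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction of depth-4 multilinear circuits. In *SODA*, 2020. ECCC TR19-104.

[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In *STOC*, 2021. arXiv:2105.01751.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *CCC*, 2016.

[DDS21] P. Dutta, P. Dwivedi, and N. Saxena. Demystifying the border of depth-3 algebraic circuits. In *FOCS*, 2021.

[DL78] R. A. DeMillo and R. J. Lipton. A probabilistic remark on algebraic program testing. *Inf. Process. Lett.*, 7(4):193–195, 1978.

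[Eis95] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[GKL12] A. Gupta, N. Kayal, and S. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. In *STOC*, pages 625–642, 2012. ECCC TR11-153.

[GKS20] A. Garg, N. Kayal, and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. In *FOCS*, 2020. arXiv:2004.06898.

[Hås90] J. Håstad. Tensor rank is NP-complete. *J. Algorithms*, 11(4):644–654, 1990.

[KNS16] N. Kayal, V. Nair, and C. Saha. Separation between read-once oblivious algebraic branching programs (ROABPs) and multilinear depth three circuits. In *STACS*, 2016.

[KOS19] M. Kumar, R. Oliveira, and R. Saptharishi. Towards optimal depth reductions for syntactically multilinear circuits. In *ICALP*, 2019.

[KS06] A. R. Klivans and A. Shpilka. Learning restricted models of arithmetic circuits. *Theory of Computing*, 2:185–206, 2006.

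[KS09] Z. S. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *CCC*, pages 274–285, 2009.

[KS19] N. Kayal and C. Saha. Reconstruction of non-degenerate homogeneous depth three circuits. In *STOC*, 2019. ECCC TR18-191.

[KST26] N. Kaplan, A. Shpilka, and Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

[Lee96] C. W. Lee. P.L.-spheres, convex polytopes, and stress. *Discrete Comput. Geom.*, 15:389–421, 1996.

[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. In *ITCS*, 2024. arXiv:2209.04177.

[Sch80] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.

[Sei10] W. M. Seiler. *Involution: The Formal Theory of Differential Equations and its Applications in Computer Algebra*. Springer, 2010.

[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM J. Comput.*, 38(6):2130–2161, 2009.

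[Str73] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264:184–202, 1973.

[Zip79] R. Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM*, pages 216–226, 1979.
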